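# OPEN GRADIENTS AND A THRESHOLD FOR STABLE WELL-POSEDNESS AT ISOLATED CRITICAL MINIMIZERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be subdifferentially continuous and $t^\alpha$-prox-regular at a local minimizer in $\mathbb R^n$ that is an isolated critical point. Suppose that $\partial f$ is metrically $\varphi'$-regular there, where $\varphi(t)=t^q$ and $q\ge2$. We prove that $f$ is stably well-posed with respect to $\varphi$ if $q<2+\alpha$. For $n\ge3$ and $0<\alpha<1/5$ we show that this fails for every $q>2+\alpha$, even for $C^{1,\alpha}$ functions with quadratic growth. The counterexample rests on the construction of a nonconvex $C^{1,\alpha}$ function on $\mathbb R^3$ that equals $|x|^2/2$ outside a ball and whose gradient is an open mapping.

*2020 Mathematics Subject Classification.* 90C31, 49K40, 49J52, 54C10.

*Key words and phrases.* Well-posedness, tilt stability, metric regularity, open mapping, convex integration.

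## 1. Introduction

For a proper lower semicontinuous function $f$ on $\mathbb R^n$, write $f_v:=f-\langle v,\cdot\rangle$. Poliquin and Rockafellar [9] called a local minimizer $\bar x$ *tilt-stable* if, for small $v$, the function $f_v$ has a unique minimizer in a fixed ball about $\bar x$ and this minimizer is Lipschitz in $v$. The link with strong metric regularity of $\partial f$ was established in [3, 4], and Hölder versions appear in [13].

Zheng and Zhu [14] allowed any *admissible* rate, that is, any nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ with $\varphi(0)=0$ and $\varphi(t)>0$ for $t>0$. The function $f$ has *stable local well-posedness* at $\bar x$ with respect to $\varphi$ ($\varphi$-SLWP) if there are $r,\kappa,\tau>0$ and points $x_v\in B(\bar x,r)$, with $x_0=\bar x$, such that
$$\varphi(\kappa|x-x_v|)\le\tau\big(f_v(x)-f_v(x_v)\big)\quad\text{for all }x\in B(\bar x,r)\text{ and all small }v. \tag{1.1}$$

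**Theorem 1.1** ([14, Theorem 3.3]). *Let $\varphi$ be convex and admissible, and let $\bar x$ be a local minimizer of $f$. If $\partial f$ is strongly metrically $\varphi'_+$-regular at $(\bar x,0)$, then $f$ has $\varphi$-SLWP at $\bar x$.*

The second order conditions of Zheng, Zhu and Ng [15, Theorem 3.5] yield metric regularity for $\psi$-prox-regular functions, without the word "strongly". To reach well-posedness they assume in addition that $\partial f$ is $\xi$-D-hypomonotone [15, Proposition 3.4]. This raises the question of whether being at a minimizer can replace that assumption.

For linear rates and ordinary prox-regularity, an affirmative answer was conjectured by Drusvyatskiy, Mordukhovich and Nghia [4, Conjecture 4.7]. Ouyang and Milzarek [8] proved the conjecture for definable functions by a degree argument, using the finiteness of the fibers of open definable maps. In a related direction, Ball [1] showed that a $C^1$ function on a convex domain is strictly convex if its gradient is locally injective and it has a local supporting hyperplane at one point; see also [5]. Open maps in dimension at least three can be very far from locally injective, as Wilson [11] and Walsh [10] showed. Their maps are not gradients, and we know of no earlier example of this kind that is.

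In this paper we show that the answer depends on a balance between two exponents. Let $\bar x$ be a local minimizer and an isolated critical point. Let $f$ be subdifferentially continuous and $t^\alpha$-prox-regular at $(\bar x,0)$, and let $\partial f$ be metrically $\varphi'$-regular there, with $\varphi(t)=t^q$, $q\ge 2$.

- If $q<2+\alpha$, then $f$ has $\varphi$-SLWP, in every dimension (Theorem 3.1).
- If $n\ge3$, $0<\alpha<1/5$ and $q>2+\alpha$, then $f$ may fail to be stably well-posed with respect to every admissible function (Theorem 3.8).

So $2+\alpha$ is the critical order for these $n$ and $\alpha$. In particular, for each $q>2$ the hypomonotonicity in [15, Proposition 3.4] cannot be dropped, even for a $C^1$ function with a unique critical point and quadratic growth. Our main contribution is Theorem 3.7, which constructs open gradients of nonconvex functions up to this threshold. We do not settle the conjecture of [4] at non-isolated critical points.

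Several ideas are borrowed. Adding oscillations in stages goes back to Nash [7], and [2] is a model for a dichotomy of this type in a Hölder scale. Obtaining openness by connecting approximate fibers is the strategy of [10, 11]. For gradients the connecting paths must wind, and their roughness produces the threshold. With $\beta=1/(q-1)$, the inequality $q<2+\alpha$ reads $\alpha\beta+\beta>1$, which is Young's condition [12] for integrating $\nabla f$ along a $\beta$-Hölder path.

## 2. Preliminaries

We write $B(x,r)$ and $B[x,r]$ for open and closed Euclidean balls, $S^2$ for the unit sphere of $\mathbb R^3$, and $b_1,b_2,b_3$ for the standard basis, with indices modulo 3. As in [15], $\partial f$ is the Clarke–Rockafellar subdifferential. It contains every Fréchet subgradient and equals $\{\nabla f\}$ when $f$ is $C^1$.

We only use $\psi$-prox-regularity together with subdifferential continuity. By [15, Section 2], the two properties at $(\bar x,0)$ give $c_0>0$ such that
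$$f(z)\ge f(x)+\langle v,z-x\rangle-c_0|z-x|\,\psi(|z-x|) \tag{2.1}$$
for all $x,z$ near $\bar x$ and all small $v\in\partial f(x)$. A function with locally $\alpha$-Hölder gradient has both properties, with $\psi(t)=t^\alpha$.

For admissible $\omega$, the mapping $\partial f$ is *metrically $\omega$-regular* at $(\bar x,0)$ if there are $\kappa,\tau>0$ with
$$\omega\big(\kappa\, d(x,(\partial f)^{-1}(v))\big)\le\tau\, d(v,\partial f(x))\quad\text{for all }(x,v)\text{ near }(\bar x,0). \tag{2.2}$$
It is *strongly* so if, in addition, $(\partial f)^{-1}(v)$ has exactly one point in a fixed ball about $\bar x$ for all small $v$.

A *path* is a continuous rectifiable curve. Given $a\in(0,1]$ and $\lambda>0$, put
$$\operatorname{Var}(\gamma):=\sup\sum_i|\gamma(t_{i+1})-\gamma(t_i)|^{1+a},\qquad V_\lambda(\gamma):=\operatorname{Var}(\gamma)+\lambda\operatorname{len}(\gamma),$$
the supremum being over partitions. Under concatenation $V_\lambda$ is superadditive, and $\operatorname{Var}^{1/(1+a)}$ is subadditive by Minkowski's inequality. Also $\operatorname{Var}^{1/(1+a)}\le\operatorname{len}$. Hence $t\mapsto V_\lambda(\gamma|_{[0,t]})$ is continuous, and a concatenation of $k$ paths $\gamma_i$ has $V_\lambda\le k\sum_iV_\lambda(\gamma_i)$.

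Finally, if $|\gamma(t)-c(t)|\le d$ for all $t$, then
$$\operatorname{Var}(\gamma)\le4\operatorname{Var}(c)+(4d)^a\operatorname{len}(\gamma). \tag{2.3}$$
Indeed, an increment of $\gamma$ of size at least $4d$ is at most twice the corresponding increment of $c$.

## 3. Main results

We begin with the positive result. Its proof follows the smallest value of $\langle v,x\rangle-f(x)$ over the critical points of $f_v$.

**Theorem 3.1.** *Let $\psi,\omega$ be admissible, with $\int_0^1\psi(t)t^{-1}dt<\infty$. Let $f$ be proper, lower semicontinuous, subdifferentially continuous and $\psi$-prox-regular at $(\bar x,0)$. Suppose that $\bar x$ is a local minimizer of $f$ and an isolated point of $(\partial f)^{-1}(0)$, that (2.2) holds, and that*
$$\liminf_{t\downarrow0}\frac{t\psi(t)}{\omega(\kappa t)}=0. \tag{3.1}$$
*Then $\partial f$ is strongly metrically $\omega$-regular at $(\bar x,0)$. If $\omega=\varphi'_+$ for a convex admissible $\varphi$, then $f$ has $\varphi$-SLWP at $\bar x$.*

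*Proof.* Let $\bar x=0$ and $f(0)=0$. Choose $r$ so that, for variables in $B[0,2r]$, both (2.1) and (2.2) hold, $f\ge0$, and $0$ is the only critical point. Put $\Omega:=\operatorname{gph}\partial f\cap(B[0,r]\times B[0,r])$.

Since $\psi(0+)=0$, passing to the limit in (2.1) shows that every point of the closure of $\Omega$ gives a Fréchet subgradient. Thus $\Omega$ is compact. By (2.1) and lower semicontinuity, $(x,v)\mapsto f(x)$ is continuous on $\Omega$.

Let $S(v):=\{x:(x,v)\in\Omega\}$. By compactness, $\sup\{|x|:x\in S(v)\}\to0$ as $v\to0$. Using (2.2), fix $\delta\in(0,r/2)$ with $\emptyset\ne S(v)\subset B(0,r/2)$ for $|v|\le\delta$. The function
$$u(v):=\min\{\langle v,x\rangle-f(x):x\in S(v)\},\qquad |v|\le\delta,$$
is lower semicontinuous, and $u(0)=0$.

Take $t_k\downarrow0$ realizing (3.1), and put $\eta_k:=\min\{t_k,\omega(\kappa t_k)/2\tau\}$. Then $t_k\psi(t_k)=o(\eta_k)$. Let $x$ attain $u(v)$, and let $h$ be a unit vector with $|v+\eta_kh|\le\delta$ for large $k$. By (2.2) there are $x_k\in S(v+\eta_kh)$ with $|x_k-x|<t_k$. Then (2.1) gives
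$$u(v+\eta_kh)\le u(v)+\eta_k\langle x,h\rangle+o(\eta_k). \tag{3.2}$$

We first show that $u\ge0$. Apply (3.2) along the segment from $v$ to $0$. The mean value inequality for lower Dini derivatives of lower semicontinuous functions gives $u(v)\ge-o(|v|)$ as $v\to0$.

Suppose that $u(v)<0$ for some $v$. For small $\varepsilon>0$, the function $t\mapsto u(tv)/t+\varepsilon t$ then attains a negative minimum over $(0,1]$ at some $t$. Let $x$ attain $u(tv)$. By (3.2), the lower derivative of this function in the direction of decreasing $t$ is at most
$$\frac{u(tv)-\langle tv,x\rangle}{t^2}-\varepsilon=-\frac{f(x)}{t^2}-\varepsilon<0.$$
This contradicts minimality, so $u\ge0$.

Next let $\mu(s):=\inf\{t>0:c_0t\psi(t)\ge s\}$, which is positive and continuous for $s>0$. The function $J(s):=\int_0^s d\sigma/\mu(\sigma)$ is finite, by Fubini's theorem and the integral condition on $\psi$. Fix $z\in B(0,r)$ with $f(z)<\infty$ and $J(\delta|z|)<\delta/4$. Put $E(v):=\langle v,z\rangle-f(z)-u(v)$. We claim that
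$$E(v)\le0\quad\text{for }|v|\le\delta/2. \tag{3.3}$$

Suppose that $E(v_0)>0$ with $|v_0|\le\delta/2$. Let $v$ maximize the upper semicontinuous function $J(E_+(\cdot))-|\cdot-v_0|/2$ on $B[0,\delta]$. The maximum is positive, so $E(v)>0$. If $x$ attains $u(v)$, then (2.1) gives $|z-x|\ge\mu(E(v))$.

If $|v|<\delta$, then (3.2) shows that $J(E)$ has upper derivative at least $1$ at $v$ in the direction $(z-x)/|z-x|$. This contradicts maximality. Hence $|v|=\delta$ and $J(E(v))\ge\delta/4$. But $u\ge0$ and $f(z)\ge0$ give $E(v)\le\delta|z|$, contrary to the choice of $z$. This proves (3.3).

By (3.3), for small $v$ every point of $S(v)$ minimizes $f_v$ on a fixed ball about $0$. Hence $S$ is monotone near $0$, and we finish by Kenderov's classical argument (cf. [14, Lemma 4.2]). If $x\ne x'$ lie in $S(v)$, let $h:=(x'-x)/|x'-x|$ and choose $x_k\in S(v+\eta_kh)$ with $x_k\to x$. Monotonicity gives $\langle h,x_k-x'\rangle\ge0$, which is false for large $k$. So $S(v)$ is a singleton. The last assertion follows from Theorem 1.1. $\square$

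We turn to the construction of open gradients. Until the end of Proposition 3.6 we work in $\mathbb R^3$, the exponent $a\in(0,1/5]$ is fixed, and $N$ is an integer exceeding a sufficiently large absolute constant. The symbols $C$ and $O(\cdot)$ refer to absolute constants.

**Definition 3.2.** Let $0<\rho,\lambda\le1$, $K,\Lambda\ge1$ and $r\ge1/2$. A $C^\infty$ function $f$ with gradient $F$ has *type* $(\rho,\lambda,K,\Lambda,r)$ if $F$ is $\Lambda$-Lipschitz, $f(x)=|x|^2/2$ for $|x|\ge r$, and the following holds.

(P) Whenever $|F(x)-y|\le10\rho$, there is a path $\gamma$ from $x$ to a point $x'$ such that
$$V_\lambda(\gamma)\le K\rho,\qquad|F(x')-y|\le\rho,\qquad|F-y|\le|F(x)-y|+\rho\ \text{ on }\gamma.$$

Thus $F$ is open up to the precision $\rho$. We shall improve the precision by a factor of order $N$. The first step thickens the graph of $F$ to a set with star-shaped fibers in which small changes of $y$ can be followed.

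**Lemma 3.3.** *Let $f$ have type $(\rho,\lambda,K,\Lambda,r)$ with $K\ge N$, and put $\eta:=\rho/N$. There are $\theta:\mathbb R^3\to[0,1]$, equal to $1$ on $B[0,r+300\rho]$ and to $0$ outside $B(0,r+600\rho)$, and $R:\mathbb R^3\times S^2\to\mathbb R_+$ with*
$$100\rho\,\theta(x)\le R(x,e)\le108\rho\,\theta(x),$$
*having the properties below. Here*
$$D(x,z):=\big(|z|-R(x,z/|z|)\big)_+,\quad D(x,0):=0,\qquad\Gamma:=\{(x,y):D(x,y-F(x))=0\}.$$

(i) *$R$ and $D$ are $C\Lambda$-Lipschitz in $x$, $R$ is $C\rho$-Lipschitz in $e$, and $D$ is $C$-Lipschitz in $z$.*

(ii) *If $(x,y)\in\Gamma$ and $|y_1-y|\le\eta$, there is a path $c$ from $x$ to a point $x_1$ such that $(x_1,y_1)\in\Gamma$, $V_\lambda(c)\le CK\eta$, and $D(c,y_1-F(c))\le C\eta$ along $c$.*

*Proof.* Let $\Phi(x,y)$ be the infimum, over paths $\gamma:[0,1]\to\mathbb R^3$ starting at $x$, of the cost
$$V_\lambda(\gamma)/K+\max_\gamma|F-y|+|F(\gamma(1))-y|.$$
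The function $\Phi$ is $2$-Lipschitz in $y$, and prepending short segments shows that it is continuous. We have $\Phi(x,F(x))=0$ and $\Phi(x,y)\ge|F(x)-y|$. By (P),
$$\Phi(x,y)\le|F(x)-y|+3\rho\quad\text{if }|F(x)-y|\le10\rho. \tag{3.4}$$

We claim that, if $\Phi(x,y)\le16\rho$ and $|y_1-y|\le\eta$, some path $c$ from $x$ to a point $x_1$ satisfies
$$V_\lambda(c)\le3K\eta,\quad\Phi(c,y_1)\le\Phi(x,y)+3\eta,\quad\Phi(x_1,y_1)\le\max\{\Phi(x,y),8\rho\}. \tag{3.5}$$
Choose $\gamma$ whose cost for $y_1$ is at most $\Phi(x,y)+3\eta$. By superadditivity,
$$\Phi(\gamma(t),y_1)\le\Phi(x,y)+3\eta-V_\lambda(\gamma|_{[0,t]})/K.$$
If $V_\lambda(\gamma|_{[0,t]})$ reaches $3K\eta$, stop there. Otherwise take $c=\gamma$. Then $2|F(x_1)-y_1|\le\Phi(x,y)+3\eta$, and (3.4) gives $\Phi(x_1,y_1)\le\Phi(x,y)/2+4\rho$. In both cases (3.5) holds.

Now define
$$G(x,y):=\min_{x',y'}\big\{|y-y'|+2\Lambda|x-x'|+2(\Phi(x',y')-8\rho)_+\big\}.$$
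The expression in braces is at least
$$|y-F(x)|-8\rho+\Lambda|x-x'|+(\Phi(x',y')-8\rho)_+,$$
and it equals $|y-F(x)|$ at $(x',y')=(x,F(x))$. Therefore $|y-F(x)|-8\rho\le G(x,y)\le|y-F(x)|$, and each minimizing pair satisfies
$$|x-x'|\le8\rho,\qquad\Phi(x',y')\le16\rho,\qquad|y'-F(x)|\le16\rho. \tag{3.6}$$

For $|w|\le16\rho$ and $s\ge50\rho$, the derivative of $|se-w|$ in $s$ exceeds $1/2$. So (3.6) implies that $s\mapsto G(x,F(x)+se)$ increases with slope at least $1/2$ on $[50\rho,\infty)$. It equals $100\rho$ at a unique $s=R_0(x,e)\in[100\rho,108\rho]$. Since $G$ is $1$-Lipschitz in $y$ and $2\Lambda$-Lipschitz in $x$,
$$|R_0(x,e)-R_0(x',e')|\le6\Lambda|x-x'|+216\rho|e-e'|.$$

Suppose that $|x|\ge r+100\rho$ and $|x'-x|\le8\rho$. A path from $x'$ of cost less than $17\rho$ stays within $34\rho$ of $x'$, where $F$ is the identity. By (3.6), $G(x,y)$ therefore has the value it would have for $F=\mathrm{id}$, which depends only on $|y-x|$. Thus $R_0$ is constant for $|x|\ge r+100\rho$.

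Let $\theta$ be affine in $|x|$ between the radii $r+300\rho$ and $r+600\rho$, and put $R:=\theta R_0$. Property (i) follows; for the dependence on $z$, note that $D=0$ when $|z|\le100\rho\theta(x)$. For $|x|\ge r+100\rho$, the function $R$ is independent of $e$ and $\frac12$-Lipschitz.

To prove (ii), first consider any point $x$ with $|x|\ge r+300\rho$ and $D(x,y_1-x)\le C\eta$. The segment from $x$ to $y_1$ has length at most $200\rho$, and $|y_1-\cdot|-R$ decreases along it. It ends at a point with $(y_1,y_1)\in\Gamma$, and its $V_\lambda$ is at most $C\rho\le CK\eta$. This proves (ii) when $|x|\ge r+300\rho$.

If $|x|<r+300\rho$, then $G(x,y)\le100\rho$. Take a minimizing pair $(x',y')$. Apply (3.5) to it with target $y'+y_1-y$, and translate the resulting path by $x-x'$. Along the translated path $G(\cdot,y_1)\le100\rho+6\eta$, and at its end $G(\cdot,y_1)\le100\rho$. As long as $\theta=1$, the first inequality gives $D\le12\eta$. Follow this path until it ends or first reaches the sphere of radius $r+300\rho$. In the latter case, finish with the segment to $y_1$. $\square$

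The next lemma provides an oscillation whose level sets can be followed in every direction. Let $L:=L_1\cup L_2\cup L_3$, where
$$L_i:=\{\xi:\xi_{i+1}\in\mathbb Z,\ \xi_{i+2}\in\mathbb Z+\tfrac12\}.$$
Each $L_i$ is a family of lines parallel to $b_i$, and distinct lines of $L$ are at least $1/2$ apart. The periodic function
$$\zeta(\xi):=\prod_{i=1}^3\big(\sin\pi\xi_{i+1}+\sqrt{-1}\,\cos\pi\xi_{i+2}\big)$$
vanishes exactly on $L$ and has winding number $\pm1$ about each line. Put $\varepsilon:=10^{-3}$. Let $m(\xi)$ be a fixed smooth nondecreasing function of $d(\xi,L)$, equal to $0$ for $d\le2\varepsilon$ and to $1$ for $d\ge3\varepsilon$.

**Lemma 3.4.** *Let $e\in S^2$, and let $h$ be smooth on $B(\xi_0,30)$ with $\nabla h=e+O(1/N)$. Let $8|Q|\le P$, and put*
$$\Theta:=Nh+\arg\zeta,\qquad w(t):=P\cos t+Q\cos2t,\qquad g:=m\,w(\Theta).$$
*Given $\xi'\in B[\xi_0,4]$ and $s\in[Q-P,Q+P]$, there is a path in $B(\xi_0,30)$, of length at most $CN$, from $\xi_0$ to a point of $B[\xi',1]$ at which $g=s$. Along it, $g$ stays within $CP/N$ of the interval between $g(\xi_0)$ and $s$.*

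*Proof.* We may assume that $P>0$ and, by cyclic symmetry, that $|\langle e,b_3\rangle|$ is the largest of the $|\langle e,b_i\rangle|$. The function $w$ is even and decreases strictly from $Q+P>0$ to $Q-P<0$ on $[0,\pi]$. Where $d(\cdot,L)\ge\varepsilon/2$, we have $\nabla\Theta=Ne+O(1)$.

Call a path *flat* if it lies in a plane orthogonal to $e$. Let $c$ be a flat path of bounded length with $d(c,L)\ge\varepsilon$. Let $\vartheta$ be continuous, with total variation $O(1)$ and $\vartheta(0)=\Theta(c(0))$. The estimate for $\nabla\Theta$ lets us solve
$$\Theta(c(t)+\tau(t)e)=\vartheta(t),\qquad\tau(0)=0,\quad\tau=O(1/N),$$
and the path $c+\tau e$ has bounded length. We call this *tracking $c$ with phase $\vartheta$*.

*Reaching a line of $L_3$.* We first find a flat path $c$ from $\xi_0$, of bounded length, that ends at distance $5\varepsilon$ from $L_3$ and along which $\min\{d(c,L),3\varepsilon\}$ is nondecreasing.

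Project along $b_3$. The open $5\varepsilon$-neighborhoods of $L_1$ and $L_2$ project into a grid of strips of width $10\varepsilon$. The complement of the strips consists of closed squares, whose centers are the projections of the lines of $L_3$.

If $\xi_0$ projects into a strip, use the flat line through $\xi_0$ whose projection has direction $(1,1)$. In either direction it reaches a square within distance $60\varepsilon$. At most one line of $L$ comes within $3\varepsilon$ of $B[\xi_0,60\varepsilon]$. The distance to that line is convex, hence nondecreasing in one of the two directions, and we take that direction. Once over a square, move flatly and radially to the circle of radius $5\varepsilon$ about its center. This defines $c$.

If $g(\xi_0)\ne0$, track $c$ with a monotone phase $\vartheta$, contained in one monotonicity interval of $w$, such that $m(c)w(\vartheta)=g(\xi_0)$. If $g(\xi_0)=0$, follow $c$ until $d(c,L)\ge2\varepsilon$. Then move by $O(1/N)$ along $e$ to make $w(\Theta)=0$, and track the correspondingly translated remainder with constant phase.

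In both cases $g=g(\xi_0)+O(P/N)$ on the way. We arrive at distance $5\varepsilon+O(1/N)$ from $L_3$, with $g=g(\xi_0)$. Until the final move we keep $m=1$ and $\Theta$ constant modulo $2\pi$.

*Moving along a line of $L_3$.* Consider a cylinder of radius between $4\varepsilon$ and $6\varepsilon$ about such a line, with angle $u$ and height $t$. There $\partial_t\Theta$ has constant sign, and
$$N/2\le|\partial_t\Theta|\le2N,\qquad|\partial_u\Theta|\le6\varepsilon N+C.$$
A full turn at fixed height changes $\Theta$ by $\pm2\pi$. Each level curve is therefore a helix whose turns have bounded length. Its height changes by an amount between $\pi/N$ and $4\pi/N$ per turn, always in the same sense. Along it we can come within $O(1/N)$ of any prescribed point of the cylinder at bounded distance, using length $O(N)$.

*Passing to a neighboring line.* Two lines of $L_3$ at distance $1$ bound a planar strip. One of $L_1,L_2$ is at distance $1/2$ from the strip. The other crosses it orthogonally, at points of its midline spaced by $1$. Take the flat segment across the strip that passes halfway between two consecutive crossing points. It has slope at most $1$, so it stays at distance at least $1/(2\sqrt2)$ from $L_1\cup L_2$.

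Use a helix to come within $O(1/N)$ of the point where this segment leaves the first cylinder. Then track the parallel segment with constant phase to the second cylinder.

We use these crossings at heights within $1$ of that of $\xi_0$. Boundedly many of them, followed by one more helix, bring us to the line of $L_3$ nearest to $\xi'$, at the height of $\xi'$ up to $O(1/N)$. Finally, move by $O(1/N)$ along $e$, within one monotonicity interval of $w$, to attain the value $s$. The endpoint is within $1$ of $\xi'$, and the whole path lies in $B(\xi_0,30)$. $\square$

The direction $e$ will be carried by a periodic graph. As in the theorem of Kolmogorov and Barzdin [6], about $N^2$ wires fit into a cube of side comparable to $N$. We need an explicit version.

**Lemma 3.5.** *There are an absolute constant $\varepsilon_0>0$ and a $4N\mathbb Z^3$-periodic graph $H\subset\mathbb R^3$, whose edges are segments of length at most $1$, with the following properties. Every point is within $5N$ of $H$. On $U:=\{d(\cdot,H)<3\varepsilon_0\}$ there are smooth maps $\nu:U\to S^2$ and $h:U\to\mathbb R/(2\pi N^{-2}\mathbb Z)$ such that:*

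(i) *$|\nabla h-\nu|+|\nabla\nu|+|\nabla^2h|\le C/N$.*

(ii) *If $p$ is a vertex, $|x-p|\le10N$ and $e\in S^2$, there is a path in $H$ of length at most $CN$ from $p$ to a vertex $p'$ with $|p'-x|\le5N$ and $|\nu(p')-e|\le C/N$. Along it, $\nu$ stays within $C/N$ of a shortest arc of $S^2$ from $\nu(p)$ to $e$.*

*Proof.* Let $T$ consist of the unit edges of $\mathbb Z^3$ joining a point of $\ell^1$-norm $N$ to a point of $\ell^1$-norm $N+1$. Call the former points *nodes*. Label each vertex $p$ of $T$ by $\nu(p):=p/|p|$.

Put $o_i:=(b_{i+1}+2b_{i+2})/8$. For each node $v$ and each $i$, let $s=1$ if $v_i\ge0$ and $s=-1$ otherwise. Add the segment $[v,v+so_i]$ and the line $v+so_i+\mathbb Rb_i$. Subdivide the line at the points whose $i$th coordinate is an integer, and give the new vertices the label $v/|v|$. Let $H$ be the union of all translates of this set by $4N\mathbb Z^3$.

There are no unintended intersections. A line in direction $b_i$ determines $s$ and two coordinates of its node, hence the node itself modulo the period. Lines in directions $b_i$ and $b_{i+1}$ have $(i+2)$nd coordinates congruent modulo $1$ to $\pm2/8$ and $\pm1/8$, respectively. Each line has two nonintegral fixed coordinates, so it misses the copies of $T$. The segment $[v,v+so_i]$ has integral $i$th coordinate. It meets only its own line, at $v+so_i$, and meets $T$ and the other such segments only at $v$.

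Labels of adjacent vertices differ by $O(1/N)$. All vertices lie in $\frac18\mathbb Z^3$, and the edges have finitely many shapes. So we can choose an absolute $\varepsilon_0$ such that the $3\varepsilon_0$-neighborhoods of distinct edges meet only within $1/20$ of a common vertex.

Put $h_p(\xi):=\langle\nu(p),\xi-p\rangle$. For an edge $[p,q]$, choose $k_{pq}\in2\pi N^{-2}\mathbb Z$ within $2\pi N^{-2}$ of $h_p(q)$. Near this edge, $h_q+k_{pq}-h_p$ and its gradient are $O(1/N)$. Interpolate from $h_p$ to $h_q+k_{pq}$ across the middle third of the edge by a fixed smooth cutoff. Interpolate the labels in the same way, and normalize. These definitions agree on overlaps and give (i).

For (ii), go from $p$ to a node, changing the label by $O(1/N)$. Use the three lines of that node and of its translates to reach the copy of $T$ whose center is nearest to $x$. The label is constant on this part.

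The nodes are the vertices of the standard triangulation of an octahedron. Each edge of that triangulation can be replaced by two edges of $T$. We can therefore follow the radial projection of the required arc onto the octahedron, within bounded distance, by a path in $T$ of length $O(N)$. $\square$

We now combine the three lemmas.

**Proposition 3.6.** *There are absolute constants $M,M_1\ge1$ with the following property. Let $f$ have type $(\rho,\lambda,K,\Lambda,r)$, where $K\ge N$ and $(\rho/\Lambda)^a\le\lambda/N$. Then there is $\tilde f$ of type*
$$\big(M\rho/N,\ \lambda/N,\ M_1K,\ MN^4\Lambda,\ r+700\rho\big)$$
*whose gradient $\tilde F$ satisfies $|\tilde F-F|\le110\rho$. Moreover, for some $x\in\mathbb R^3$, $e\in S^2$ and $t\in(0,\rho]$,*
$$\big\langle(\tilde F-F)(x+te)-(\tilde F-F)(x),e\big\rangle\le-190\rho. \tag{3.7}$$

*Proof.* *Step 1: the perturbation.* Put
$$\eta:=\rho/N,\qquad\ell:=\eta/\Lambda,\qquad\sigma:=\ell/N,\qquad\delta:=\sigma/N.$$
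Take $R,D,\Gamma$ from Lemma 3.3. Over distances $O(\ell)$, the functions $F$, $R$ and $D$ change by $O(\eta)$.

Rescale Lemma 3.5 by $\sigma$: from now on $H,U,\nu(x)$ stand for $\sigma H,\sigma U,\nu(x/\sigma)$. Let
$$\chi(x):=\min\Big\{1,\Big(2-\frac{d(x,H)}{\varepsilon_0\sigma}\Big)_+\Big\}.$$
The functions $\chi(x)R(x,\pm\nu(x))$, extended by zero, are $C\rho/\sigma$-Lipschitz. Let $A_\pm$ be their mollifications with a nonnegative kernel supported in $B[0,\delta]$. Then
$$A_\pm=\chi R(\cdot,\pm\nu)+O(\eta),\qquad|\nabla A_\pm|\le C\rho/\sigma,\qquad|\nabla^2A_\pm|\le C\rho/(\sigma\delta).$$
Both vanish where $d(\cdot,H)\ge2\varepsilon_0\sigma+\delta$. Put $P:=(A_++A_-)/2$ and $Q:=(A_+-A_-)/2$. The two-sided bounds on $R$ give $8|Q|\le P$. Define
$$\Theta(x):=N^2h(x/\sigma)+\arg\zeta(x/\delta),$$
$$\tilde f:=f+\frac\delta N\,m(x/\delta)\Big(P\sin\Theta+\frac Q2\sin2\Theta\Big).$$
The added term is well defined, smooth, and zero for $|x|\ge r+700\rho$. On its support, $\nabla\Theta=(N/\delta)(\nu+O(1/N))$. Differentiation gives
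$$\tilde F=F+g\nu+O(\eta),\qquad g:=m(x/\delta)(P\cos\Theta+Q\cos2\Theta)\in[-A_-,A_+], \tag{3.8}$$
where $g$ and $g\nu$ are taken to be zero outside $U$. It also gives
$$|\nabla^2(\tilde f-f)|\le C\rho N/\delta=CN^4\Lambda.$$
In particular, $|\tilde F-F|\le110\rho$.

Choose a point in $B(0,1/4)$ that is within $\delta$ of $H$ and at distance at least $5\varepsilon\delta$ from $\delta L$. Let $e$ be the value of $\nu$ there. On a segment of length $O(\delta/N)$ in direction $e$ we have $m=1$ and $A_\pm\ge100\rho$, while $\Theta$ increases by $4\pi$. So $g$ passes from $A_+$ to $-A_-$, and (3.8) yields (3.7).

It remains to verify (P) for $\tilde f$. Let $|\tilde F(x)-y|\le10M\eta$, with $M$ still to be chosen. Constants depending on $M$ are denoted by $C_M$. The constants $C$ and $O(\cdot)$ do not depend on $M$.

*Step 2: a route in $\Gamma$.* Join $x$ to a nearest point of $H$ by a segment, and continue along an edge to a vertex $q_0$. This initial route has length at most $6\ell$, and $\chi$ is nondecreasing on it.

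Let $p_0$ be its first point with $d(p_0,H)\le2\varepsilon_0\sigma+\delta$. If $p_0\ne x$, then $g=0$ between $x$ and $p_0$. From $p_0$ to $q_0$, the field $\nu$ changes by $O(1/N)$. By (3.8) we can choose $s_0=g(x)+O(\eta)$ such that
$$y_0:=F(x)+s_0\nu(q_0)\quad\text{satisfies}\quad(x,y_0)\in\Gamma,\qquad y_0=\tilde F(x)+O(\eta).$$

Divide $[y_0,y]$ into at most $C_M$ parts of length at most $\eta$, and apply Lemma 3.3(ii) successively. This gives a path $c$ from $x$ with $V_\lambda(c)\le C_MK\eta$.

Cut $c$ at the junctions and into pieces of length at most $\ell$. We obtain pairs $(c_i,y_i)$ for $0\le i\le I$, where $c_0=x$, $y_I=y$, $y_i\in[y_0,y]$, and
$$I\le\operatorname{len}(c)/\ell+C_M,\qquad|c_{i+1}-c_i|\le\ell,\qquad|y_{i+1}-y_i|\le\eta.$$
The vectors $z_i:=y_i-F(c_i)$ satisfy $D(c_i,z_i)=O(\eta)$ and $|z_{i+1}-z_i|\le2\eta$. Write $z_i=s_ie_i$ with $e_i\in S^2$ and $e_0=\nu(q_0)$, where the $s_i$ are all nonnegative or all nonpositive. Then
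$$|s_i|\le C\rho,\qquad|s_{i+1}-s_i|\le2\eta,\qquad|s_i|\,|e_{i+1}-e_i|\le4\eta. \tag{3.9}$$

*Step 3: a route in $H$.* Lemma 3.5(ii) gives, successively, vertices $q_i$ with $|q_i-c_i|\le6\ell$ and $\nu(q_i)=e_i+O(1/N)$. It also gives paths in $H$ of length $O(\ell)$ from $q_i$ to $q_{i+1}$. At any point $p$ of the $i$th path,
$$|\nu(p)-e_i|\le|e_{i+1}-e_i|+O(1/N).$$
By (3.9), $s_i\nu(p)=z_i+O(\eta)$, and hence $D(p,s_i\nu(p))=O(\eta)$. As $\chi(p)=1$, we conclude that
$$F(p)+s_i\nu(p)=y_i+O(\eta),\qquad-A_-(p)-O(\eta)\le s_i\le A_+(p)+O(\eta). \tag{3.10}$$
These relations also hold, with $i=0$, on the initial route from $p_0$ to $q_0$. Indeed, they hold at $p_0$, and $\chi$ is nondecreasing on that route.

Subdivide the whole route from $p_0$ to $q_I$ by points $p_0,\dots,p_J$, with $|p_{j+1}-p_j|\le\delta$ and $J\le C(I+1)\ell/\delta$. Let $\bar s_j$ be the number $s_i$ attached to the part containing $p_j$. Then $|\bar s_{j+1}-\bar s_j|\le2\eta$.

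*Step 4: the path for $\tilde F$.* We construct points $x_j$ such that
$$|x_j-p_j|\le\delta,\qquad g(x_j)=\bar s_j+O(\eta),$$
starting with $x_0=p_0$. Given $x_j$, the ball $B(x_j,30\delta)$ lies in $U$. On it, $P$ and $Q$ vary by $O(\eta)$, and $\nu$ varies by $O(1/N)$.

Apply Lemma 3.4 in the variable $\xi=x/\delta$, with the frozen coefficients $P(x_j),Q(x_j)$, the direction $\nu(x_j)$, and a real-valued lift of $Nh(\xi/N)$. As target point take $p_{j+1}/\delta$. As target value take the point of $[-A_-(x_j),A_+(x_j)]$ nearest to $\bar s_{j+1}$. By (3.10), this value is $\bar s_{j+1}+O(\eta)$.

We obtain $x_{j+1}$ and a connecting path of length $O(N\delta)$ on which $g=\bar s_j+O(\eta)$. Errors do not accumulate, because the terminal value for the frozen coefficients is prescribed exactly at each step.

Let $\gamma$ be the concatenation of $[x,p_0]$ and these paths. By (3.8) and (3.10), $\tilde F$ stays within $O(\eta)$ of the segment $[y_0,y]$ on $\gamma$, and is within $O(\eta)$ of $y$ at its end. Since $y_0=\tilde F(x)+O(\eta)$, the last two inequalities in (P) hold at precision $M\eta$ for a sufficiently large absolute $M$. Fix such an $M$, large enough also for the Lipschitz bound from Step 1.

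Finally,
$$\operatorname{len}(\gamma)\le CN(I+1)\ell\le CN\operatorname{len}(c)+C_MN\ell.$$
After monotone reparametrization, $|\gamma-c|\le C\ell$. Using (2.3), together with $\ell^a\le\lambda/N$ and $\ell\le\eta$, we get
$$V_{\lambda/N}(\gamma)\le4\operatorname{Var}(c)+C\frac\lambda N\operatorname{len}(\gamma)\le CV_\lambda(c)+C_M\lambda\ell\le C_MK\eta.$$
As $M$ is now absolute, this is the first inequality in (P) with a suitable absolute $M_1$. $\square$

Each stage makes the paths longer by a factor of order $N$, while $K$ grows only by an absolute factor. This is what allows us to approach the threshold.

**Theorem 3.7.** *Let $0<\alpha<1/5$ and $0<\beta<1/(1+\alpha)$. There is a nonconvex $C^1$ function $\hat f$ on $\mathbb R^3$, equal to $|x|^2/2$ for $|x|\ge1$, whose gradient $\hat F$ has the following properties. The map $\hat F-\mathrm{id}$ is $\alpha$-Hölder and bounded by $1/2$, and for some $c>0$,*
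$$d\big(x,\hat F^{-1}(y)\big)\le c\,|\hat F(x)-y|^\beta\quad\text{whenever }|\hat F(x)-y|\le4. \tag{3.16}$$
*In particular, $\hat F$ is an open mapping.*

*Proof.* Choose $a\in(\alpha,1/5]$ with $(1+a)\beta<1$. Fix $N\ge1000M$ so large that Proposition 3.6 applies and
$$MN^{\alpha/a-1}<1,\qquad(M_1M/N)^{1/(1+a)}\le(M/N)^\beta. \tag{3.17}$$
Set
$$\rho_j:=N^{-1/a}(M/N)^j,\qquad\lambda_j:=N^{-j},\qquad K_j:=NM_1^j,$$
$$\Lambda_j:=(MN^{1/a-1})^j,\qquad r_j:=\tfrac12+700\sum_{i<j}\rho_i.$$
Then $(\rho_j/\Lambda_j)^a=\lambda_j/N$, $\Lambda_{j+1}\ge MN^4\Lambda_j$ and $r_j\le1$.

Straight segments show that $f_0:=|x|^2/2$ has type $(\rho_0,\lambda_0,K_0,\Lambda_0,r_0)$. Proposition 3.6 produces functions $f_j$ of type $(\rho_j,\lambda_j,K_j,\Lambda_j,r_j)$, with gradients satisfying $|F_{j+1}-F_j|\le110\rho_j$. They converge in $C^1$ to a function $\hat f$, and
$$|\hat F-F_j|\le220\rho_j\le1/2.$$

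The $\alpha$-Hölder seminorm of $F_{j+1}-F_j$ is at most $C\rho_j^{1-\alpha}\Lambda_{j+1}^\alpha$. These bounds form a geometric sequence with ratio $MN^{\alpha/a-1}<1$. Hence $\hat F-\mathrm{id}$ is $\alpha$-Hölder.

By (3.7) at the first stage, for suitable $x,e$ and $t\in(0,\rho_0]$,
$$\langle\hat F(x+te)-\hat F(x),e\rangle\le\rho_0-190\rho_0+440\rho_1<0.$$
So $\hat f$ is not convex.

Put $d_j:=(K_j\rho_j)^{1/(1+a)}$. By (3.17), $d_j\le c_1\rho_j^\beta$ with $c_1$ independent of $j$. The endpoints of a path in (P) are at most $d_j$ apart. Suppose that $|F_j(x)-y|\le k\rho_j$ for an integer $k\ge1$. Applying (P) to $k$ equally spaced targets gives $x'$ with
$$|F_j(x')-y|\le\rho_j,\qquad|x'-x|\le kd_j. \tag{3.18}$$

Now let $\rho_{j+1}<|\hat F(x)-y|\le\rho_j$. By (3.18) there is $x_j$ with $|F_j(x_j)-y|\le\rho_j$ and $|x_j-x|\le221d_j$. If $|F_i(x_i)-y|\le\rho_i$, then $|F_{i+1}(x_i)-y|\le111N\rho_{i+1}$. So (3.18) gives $x_{i+1}$ with
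$$|F_{i+1}(x_{i+1})-y|\le\rho_{i+1},\qquad|x_{i+1}-x_i|\le111Nd_{i+1}.$$
The points $x_i$ converge to a point of $\hat F^{-1}(y)$. Its distance from $x$ is at most a constant times $\rho_j^\beta$, with the constant independent of $j$.

This proves (3.16) for residuals at most $\rho_0$. Dividing the segment $[\hat F(x),y]$ into a bounded number of parts extends it to residuals at most $4$. $\square$

Shrinking copies of $\hat f$ can now be made to accumulate at a minimizer.

**Theorem 3.8.** *Let $n\ge3$, $0<\alpha<1/5$, $q>2+\alpha$ and $\varphi(t)=t^q$. There is $f:\mathbb R^n\to\mathbb R$ with locally $\alpha$-Hölder gradient such that:*

(i) *$f(0)=0$, and $f(x)\ge|x|^2/4$ and $|\nabla f(x)|\ge|x|/2$ for all $x$.*

(ii) *$\nabla f$ is metrically $\varphi'$-regular at $(0,0)$.*

(iii) *For some sequence $v_k\to0$, each $f_{v_k}$ has two distinct global minimizers, and both tend to $0$ as $k\to\infty$.*

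*Consequently, $\nabla f$ is not strongly metrically $\varphi'$-regular at $(0,0)$, the minimizer $0$ is not tilt-stable, and $f$ is not stably well-posed at $0$ with respect to any admissible function.*

*Proof.* It suffices to treat $n=3$, since we may add $|x''|^2/2$ in the remaining variables. Apply Theorem 3.7 with $\beta=1/(q-1)$, and write $\hat f=|x|^2/2+u$. Then $|u|,|\nabla u|\le1/2$. The map $\hat F$ sends $B(0,2)$ into itself and fixes every point outside it.

For $k\ge1$, put $x_k:=4^{-k}b_1$, $t_k:=16^{-k}/4$ and $B_k:=B[x_k,2t_k]$. These balls are disjoint. Define
$$f(x):=\frac{|x|^2}2+\sum_{k\ge1}t_k^2\,u\Big(\frac{x-x_k}{t_k}\Big).$$
The gradients of the summands have disjoint supports and uniformly bounded $\alpha$-Hölder seminorms, so $\nabla f-\mathrm{id}$ is $\alpha$-Hölder. On the support of the $k$th summand, $|x|\ge15t_k$. This gives (i).

The map $\nabla f$ preserves each $B_k$, where it is a rescaled copy of $\hat F$. Every point $y$ outside the interiors of these balls has $y$ as its only preimage. Let $v=\nabla f(x)$ and $|v-y|\le1$. If $v$ and $y$ lie in the same $B_k$, then (3.16) gives
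$$d\big(x,(\nabla f)^{-1}(y)\big)\le c\,t_k^{1-\beta}|v-y|^\beta\le c|v-y|^\beta.$$

Otherwise, let $v'$ be the point where $[v,y]$ leaves the ball containing $v$, with $v':=v$ if there is no such ball. Define $y'$ in the same way from the other end. Both points are their own unique preimages. Applying the preceding estimate at the two ends gives
$$d\big(x,(\nabla f)^{-1}(y)\big)\le c|v-v'|^\beta+|v'-y'|+c|y'-y|^\beta\le(2c+1)|v-y|^\beta.$$
This proves (ii).

Some tilt $\hat f_{\hat v}$ has two global minimizers. Suppose otherwise. The set $\partial\hat f^*(v)$ is the convex hull of $\operatorname{argmin}\hat f_v$, so it would consist of the unique minimizer. For any $x$, choosing $v\in\partial\hat f^{**}(x)$ would then show that $x$ minimizes $\hat f_v$. Hence $\hat f=\hat f^{**}$, contrary to nonconvexity.

Since $\hat v$ has two preimages under $\hat F$, it lies in $B(0,2)$, and so do these preimages. Put $v_k:=x_k+t_k\hat v$. The function $f_{v_k}$ attains its minimum, and all its critical points lie in $B_k$. On that ball,
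$$f_{v_k}(x_k+t_k\xi)=t_k^2\,\hat f_{\hat v}(\xi)+\text{const}.$$
This proves (iii). Each property in the final assertion would force the minimizer of $f_{v_k}$ near $0$ to be unique for large $k$. $\square$

For $\psi(t)=t^\alpha$ and $\omega(t)=qt^{q-1}$, condition (3.1) holds exactly when $q<2+\alpha$. Theorems 3.1 and 3.8 therefore give the following characterization.

**Corollary 3.9.** *Let $n\ge3$, $0<\alpha<1/5$, $q\ge2$, $q\ne2+\alpha$ and $\varphi(t)=t^q$. The following are equivalent.*

(i) *$q<2+\alpha$.*

(ii) *Whenever a proper lower semicontinuous $f$ on $\mathbb R^n$ is subdifferentially continuous and $t^\alpha$-prox-regular at $(\bar x,0)$, where $\bar x$ is a local minimizer and an isolated critical point, metric $\varphi'$-regularity of $\partial f$ at $(\bar x,0)$ implies that $f$ has $\varphi$-SLWP at $\bar x$.*

The bound $1/5$ comes from the factor $N^4$ in Proposition 3.6, and we do not claim that it is optimal. Our results leave open the borderline $q=2+\alpha$. They also leave open the range $q>2+\alpha$ when $1/5\le\alpha\le1$ or $n=2$.
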